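# Exact Wrench Tracking through Thrust Reversals: Sharp Rotor-Count and Smoothness Thresholds for Slow References

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidirectional propeller with bounded motor input cannot reverse its thrust at a nonzero rate. Redundant rotors can avoid reversals by pushing against one another, but thrust limits confine this remedy to part of the attainable wrench set. This work determines which platforms can exactly reproduce all sufficiently slow references in every compact subset of the interior of that set. The model has $n$ signed-quadratic rotors, $m$ wrench components, a free initial rotor state, and motors of order $k$, with $k=1$ for torque inputs and $k=2$ for voltage inputs. We classify all full-rank allocation matrices by one integer. For columns in general position and $m\ge2$, three thresholds result. With $m+1$ rotors, a causal allocator succeeds under small bounds on the first $2k$ derivatives of the reference. Bounds on fewer derivatives do not suffice, even if the whole reference is known in advance. With $m+2$ rotors, $k$ derivatives suffice. An exact allocator that depends continuously on the reference exists on all these sets if and only if $n\ge2m$, whatever memory or preview it uses. For a full rigid-body wrench, the thresholds are seven, eight, and twelve rotors. We also determine the least number of smooth static allocation laws needed to cover these sets.

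## I. Introduction

Controllers for aerial physical interaction usually compute a wrench and rely on an allocator to produce it. Omnidirectional vehicles with reversible fixed-pitch rotors are built to supply that wrench in any direction, and they handle reversals through devices such as hysteresis and selective mapping [1], [2].

Ali, Gabellieri, and Franchi [3] identified the underlying difficulty. Thrust is the signed square of rotor speed, so a bounded motor input can take it through zero only if the thrust reference is flat there. They proposed carrying this constraint into control allocation for fully actuated robots. There the reference is a wrench, and the individual thrusts are partly free. The question is whether this freedom lets the controller treat the rotors as an ideal wrench source.

The closest results are due to Franchi and Mizzoni [4]. They prove that redundancy is necessary, and they repair the pseudoinverse locally when the spinning rotors span the wrench space. When those rotors do not span it and the stopped columns are independent, they exclude static repairs that preserve the pseudoinverse signs. The globally smooth allocators of [4], [5] add enough internal thrust to prevent every reversal, and the barrier filter of [6] also keeps the rotor signs fixed. Under thrust limits, however, no fixed sign pattern reaches the whole attainable set. Using that set requires reversals, possibly of several rotors at nearly the same time and without knowledge of the future reference.

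This work solves the global problem for slow references in compact subsets of the interior of the attainable set. Its contributions are the following.

- We construct a causal null-space filter that gives a sufficiently smooth thrust plan bounded rotor-speed derivatives, with no wrench error and an arbitrarily small thrust change. It applies whenever the rank survives the loss of any one rotor; see Proposition 1.
- We find, for every platform and motor order, exactly how many reference derivatives must be bounded; see Theorem 1.
- We compute the number of static laws needed and characterize the platforms that admit continuous exact allocation; see Theorems 2 and 3.
- We derive sharp rotor counts for torque and voltage inputs; see Corollary 1 and Table I.

Several ideas have antecedents. Fixed-point obstructions and null-space flattening appear locally in [4, Props. 7–8]. Topological limits on continuous inverses, and the counting of local inverses, are established themes in kinematics [7], [8]. The loss of half the derivatives and the scaling in Lemma 2 recall the sum-of-squares theorems of Fefferman–Phong and Bony [9], [10]. Induction by rescaling and splitting is used for lifting curves in [11].

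## II. System Model and Critical Rotor Sets

*1) Motor-propeller dynamics.* Let $q(x)=x|x|$, applied componentwise. Both $q$ and $q^{-1}$ are multiplicative. Rotor speeds, normalized thrusts, and wrench satisfy
$$f=q(\omega),\qquad w=Af,$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and nonzero columns $a_i$. Thrusts lie in $\mathbb F=\prod_i[-\underline f_i,\overline f_i]$, with finite $\underline f_i,\overline f_i>0$. The attainable wrench set is $Z=A\mathbb F$. Since $A$ is onto, $\operatorname{int}Z=A(\operatorname{int}\mathbb F)$.

Each motor has order $k\ge1$ and input
$$u_i=\omega_i^{(k)}+D_i(\omega_i,\dot\omega_i,\dots,\omega_i^{(k-1)})\in\mathbb U_i, \tag{1}$$
where $\mathbb U_i$ is a compact interval. Throughout, we assume that:

- $D_i$ is continuous, and $|D_i(x_0,\dots,x_{k-1})|\le C(1+\sum_{l\ge1}|x_l|)$ for $x_0$ in the allowed speed range;
- $D_i(x_0,0,\dots,0)\in\operatorname{int}\mathbb U_i$ whenever $-\underline f_i<q(x_0)<\overline f_i$.

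This covers both models of [3]. These are the torque model $u=\dot\omega+c\,q(\omega)$ and the normalized voltage model
$$u=\ddot\omega+(c_1+c_2|\omega|)\dot\omega+c_3\omega+c_4q(\omega).$$
In both, $\mathbb F$ may be the entire steady-state range allowed by the inputs.

Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for its essential supremum in time. A trajectory $\omega\in W^{k,\infty}_{\rm loc}([0,\infty))$ is *admissible* if $q(\omega)\in\mathbb F$ and (1) holds almost everywhere.

We use the standard interpolation inequality [12, Ch. 2]: on an interval $I$,
$$\rho^l\|x^{(l)}\|\le C_p\big(\|x\|+\rho^p\|x^{(p)}\|\big),\qquad 0\le l\le p,\quad 0<\rho\le|I|. \tag{2}$$
On each unit interval, (2) with small $\rho$ absorbs the lower derivatives in (1). Hence one constant $U$ bounds all admissible trajectories:
$$\|\omega^{(l)}\|\le U,\qquad 0\le l\le k. \tag{3}$$
Conversely, suppose that $q(\omega)$ stays in a given compact subset of $\operatorname{int}\mathbb F$. By continuity of $D_i$, the trajectory is admissible once its derivatives of orders $1,\dots,k$ are small enough.

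*2) References and allocators.* For compact $K\subset\operatorname{int}Z$, an integer $r\ge1$, and $\varepsilon>0$, define
$$\mathcal R_r(K,\varepsilon)=\{w_d\in W^{r,\infty}([0,\infty)):\ w_d(t)\in K,\ \ \|w_d^{(j)}\|\le\varepsilon\text{ for }1\le j\le r\}.$$
A reference is *reproducible* if $w_d=Aq(\omega)$ for an admissible $\omega$. The platform is *$r$-complete* if, for every such $K$, there is $\varepsilon>0$ for which every reference in $\mathcal R_r(K,\varepsilon)$ is reproducible.

An *allocator* assigns to each reference an admissible trajectory, including its initial state. It is:

- *exact* if $Aq(\omega)=w_d$;
- *causal* if references that agree on $[0,t]$, $t>0$, give trajectories that agree there;
- *continuous* if $w_d\mapsto\omega(t)$ is continuous in the $W^{r,\infty}$ norm for each $t$.

A continuous allocator may have memory and may use the entire future reference.

*3) Critical sets.* A set $S$ of rotors is *critical* if the columns outside $S$ do not span $\mathbb R^m$. Equivalently, some $\lambda\ne0$ satisfies $\lambda^\top a_i=0$ for all $i\notin S$. Since $(\ker A)^\perp$ is the row space of $A$,
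$$S\text{ is noncritical}\iff\text{the projection }\ker A\to\mathbb R^S\text{ is onto}. \tag{4}$$
Call $S$ *independent* if its columns are linearly independent, and define
$$\kappa(A)=\min\{|S|:\ S\text{ is critical and independent}\},\qquad\min\emptyset=\infty.$$
Thus $\kappa\ge2$ means that no single rotor is critical. By (4), $\ker A$ then contains a vector with no zero entry.

## III. Reproducible Wrench Trajectories and Thrust Reversals

We first choose smooth thrusts for each wrench and then correct them in time along $\ker A$. The first step uses a standard convex-duality parametrization.

**Lemma 1 (Smooth thrust section).** *There is a smooth map $\phi:\operatorname{int}Z\to\operatorname{int}\mathbb F$ with $A\phi(w)=w$ such that $\{i:\phi_i(w)=0\}$ is independent for every $w$.*

*Proof.* Let $\psi_i:\mathbb R\to(-\underline f_i,\overline f_i)$ be an increasing diffeomorphism with $\psi_i(0)=0$, and let $\Psi_i$ be a primitive. Choose $\beta\in\mathbb R^n$ such that $\beta_S\notin\operatorname{range}A_S^\top$ for every dependent $S$. This excludes only finitely many proper subspaces.

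For $w=Af$ with $f\in\operatorname{int}\mathbb F$, consider
$$\lambda\mapsto\sum_i\Psi_i(a_i^\top\lambda+\beta_i)-\lambda^\top w .$$
Its Hessian is positive definite. It is coercive because $A^\top$ is injective and each $\Psi_i(x+\beta_i)-f_ix$ tends to $+\infty$ as $|x|\to\infty$. Its unique minimizer $\lambda(w)$ is smooth by the implicit function theorem.

Set $\phi_i(w)=\psi_i(a_i^\top\lambda(w)+\beta_i)$. Stationarity gives $A\phi(w)=w$. If $\phi_S(w)=0$, then $\beta_S=-A_S^\top\lambda(w)$, so $S$ is independent. ∎

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. To *ramp* from $x$ to $y$ on an interval means to follow $(1-\chi)x+\chi y$, with $\chi$ rescaled from $[0,1]$ to that interval.

We also need an estimate for square roots. If $|x|\ge cR^{2k}$ and $|x^{(l)}|\le CR^{2k-l}$ for $1\le l\le k$, then
$$\big|(q^{-1}\circ x)^{(l)}\big|\le C'(c,C,k)\,R^{k-l},\qquad1\le l\le k. \tag{5}$$
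For $R=1$ this follows from the chain rule, since each derivative of $q^{-1}$ is bounded on $\{|x|\ge c\}$. For other $R$, apply that case to $R^{-2k}x(Rt)$.

The main construction concerns a null-space coordinate $s$. Rotor $i$ stops when $s$ meets a moving curve $\gamma_i$. The coordinate must pass through all these curves, which may intersect one another in any way.

**Lemma 2 (Causal crossing of moving curves).** *Let $N\ge0$ and $M\ge1$. Let $I$ be a compact interval of length at least $1/M$, and let $0\le s^+-s^-\le M$. Suppose that*
$$\gamma_1,\dots,\gamma_N:I\to[s^-+1/M,\ s^+-1/M],\qquad\|\gamma_i^{(j)}\|\le M\quad(1\le j\le2k).$$
*Then a causal rule produces $s:I\to[s^-,s^+]$, equal to $s^-$ near the start and to $s^+$ near the end, such that $s$ and all $q^{-1}(s-\gamma_i)$ belong to $W^{k,\infty}$. Their derivatives of orders $1,\dots,k$ are bounded by a constant $C(k,N,M)$. If $N\le1$, the derivative hypothesis is needed only for $j\le k$.*

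*Proof.* For $N=0$, use a ramp. For $N=1$, use
$$s=\gamma_1+(1-\chi)^2(s^--\gamma_1)\qquad\text{and}\qquad s=\gamma_1+\chi^2(s^+-\gamma_1)$$
on the first and second halves of $I$, with $\chi$ rescaled to each half. The signed roots are $-(1-\chi)\sqrt{\gamma_1-s^-}$ and $\chi\sqrt{s^+-\gamma_1}$. They vanish near the midpoint and satisfy the required bounds by (5).

Let $N\ge2$, and assume the lemma for fewer curves and every $M$. Put $d_i=\gamma_i-\gamma_1$.

*Step 1: curves with separated initial data.* Take $I=[0,T]$, and assume in addition that $|d_i^{(l)}(0)|\ge1/M$ for some $i$ and some $0\le l<2k$. Apply (2) on $[0,1/(2M)]$ with $p=2k$ and small $\rho$. It shows that $|d_i|$ reaches a level $\eta=\eta(k,M)>0$ on that interval.

Keep $s=s^-$ until the first time $t_0$ at which $\max_i|d_i(t_0)|\ge\eta$. Two consecutive values among the $\gamma_i(t_0)$ then differ by at least $\eta/N$. Let $c$ be the midpoint of the lowest such gap. For a further time
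$$\Delta=\min\{\eta/(4NM),\,1/(2M)\},$$
every curve stays at distance at least $\eta/(4N)$ from $c$.

Each side of $c$ contains fewer than $N$ curves. During the first half of this time, use the induction hypothesis to move from $s^-$ to $c$ through the lower curves. During the second half, move from $c$ to $s^+$ through the upper curves, and then stay at $s^+$. Both applications use $M'=\max\{M,2/\Delta,4N/\eta\}$.

A curve that is not being crossed stays at distance at least $1/M'$ from $s$, so (5) controls its root. The pieces join in $W^{k,\infty}$ because $s$ is constant and separated from all curves near the junctions. The rule is causal.

*Step 2: arbitrary curves.* We approach $\gamma_1$ on successively smaller scales until Step 1 applies. Put $H=2e^2M$ and $L=2\cdot4^kH$. Choose $0<R_0\le1/(2M)$ with $LR_0^{2k}\le1/M$, and set $R_j=2^{-j}R_0$ and $I_j=[-R_j,R_j]$. Translate time so that $I$ starts at $-R_0$, and set $s=s^+$ after $R_0$.

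At time $-R_j$, test whether
$$|d_i^{(l)}(-R_j)|\le R_j^{2k-l}\qquad\text{for all }i\text{ and }0\le l<2k.$$
Let $J$ be the first index at which the test fails, with $J=\infty$ if none does. If $J=0$, apply Step 1 on $I_0$ with $M$ replaced by $\max\{M,R_0^{-2k}\}$. Assume from now on that $J\ge1$.

For $j<J$, Taylor's formula and $\|d_i^{(2k)}\|\le2M$ give
$$|d_i^{(l)}|\le HR_j^{2k-l}\quad\text{on }I_j,\qquad0\le l\le2k. \tag{6}$$
Define $s_0^\pm=s^\pm$ and $s_j^\pm=\gamma_1\pm LR_j^{2k}$ for $j\ge1$. At each time, the intervals $[s_j^-,s_j^+]$ are nested. For every $j<J$, ramp
$$\text{from }s_j^-\text{ to }s_{j+1}^-\text{ on }[-R_j,-R_{j+1}],\qquad\text{from }s_{j+1}^+\text{ to }s_j^+\text{ on }[R_{j+1},R_j].$$
Since $LR_{j+1}^{2k}=2HR_j^{2k}$, (6) gives on both intervals
$$|s-\gamma_i|\ge HR_j^{2k},\qquad|(s-\gamma_i)^{(l)}|\le CR_j^{2k-l}\quad(0\le l\le k), \tag{7}$$
with $C$ independent of $j$. This includes $j=0$, because $R_0$ depends only on $k$ and $M$. By (5) and (7),
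$$\big|\big(q^{-1}(s-\gamma_i)\big)^{(l)}\big|\le CR_j^{k-l},\qquad0\le l\le k. \tag{8}$$

If $J=\infty$, all $d_i(0)$ vanish, and we set $s(0)=\gamma_1(0)$. By (7) and (8), the derivatives of $s-\gamma_i$ and $q^{-1}(s-\gamma_i)$ of orders below $k$ tend to zero at $t=0$. Their $k$th derivatives are bounded. These functions therefore belong to $W^{k,\infty}$ across $0$.

If $J<\infty$, it remains to define $s$ on $I_J$. Set $\tilde\gamma_i(t)=R_J^{-2k}d_i(R_Jt)$ on $[-1,1]$. By (6) with $j=J-1$,
$$\|\tilde\gamma_i^{(l)}\|\le4^kH=L/2,\qquad0\le l\le2k.$$
Moreover $\tilde\gamma_1=0$, and the failed test gives $|\tilde\gamma_i^{(l)}(-1)|>1$ for some $i$ and $l<2k$. Step 1, with constant $2L$, provides a crossing $\tilde s$ from $-L$ to $L$. Put $s(t)=\gamma_1(t)+R_J^{2k}\tilde s(t/R_J)$. This equals $s_J^\pm$ near $\pm R_J$, and
$$q^{-1}(s-\gamma_i)(t)=R_J^k\,q^{-1}(\tilde s-\tilde\gamma_i)(t/R_J).$$
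Derivatives of order at most $k$ are thus bounded independently of $J$.

In every case, $s(t)$ uses only the curves and the tests up to time $t$. ∎

**Proposition 1 (Reversal filter).** *Suppose that no single rotor is critical, and let $r=2k$. If no pair is critical either, one may take $r=k$. For all $\delta,\tau>0$ there is a causal map $g\mapsto\omega\in W^{k,\infty}_{\rm loc}$, defined on thrust plans $g:[0,\infty)\to\mathbb R^n$ with $\|g^{(j)}\|\le\delta\tau^{-j}$ for $1\le j\le r$, such that*
$$Aq(\omega)=Ag,\qquad\|q(\omega)-g\|\le C\delta,\qquad\|\omega^{(l)}\|\le C\sqrt\delta\,\tau^{-l}\quad(1\le l\le k).$$
*The constant $C$ depends only on $A$ and $k$.*

*Proof.* Scaling time, thrust, and speed by $\tau$, $\delta$, and $\sqrt\delta$ reduces the claim to $\delta=\tau=1$. Choose $b\in\ker A$ with all $|b_i|\ge1$, and put $\gamma_i=-g_i/b_i$. For the thrust $f=g+sb$, the speeds are
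$$\omega_i=q^{-1}(b_i)\,q^{-1}(s-\gamma_i).$$

At each integer time $p\ge0$, let $s_p$ be the smallest of $0,6,\dots,6n$ whose distance from every $\gamma_i(p)$ is at least $3$. It exists because each curve excludes at most one of these $n+1$ values. Its distance from all curves remains at least $1$ on $[p,p+2]$. Hold $s=s_0$ on $[0,1]$. On each later interval $[p,p+1]$, move from $s_{p-1}$ to $s_p$ as follows.

*Case $r=2k$.* Apply Lemma 2 to the curves lying between the two levels, changing signs if $s_p<s_{p-1}$. The other curves stay at distance at least $1$ from $s$, and (5) applies to them.

*Case $r=k$.* A second null vector lets the rotors reverse one at a time. By (4), none of the functionals $z_i/b_i-z_j/b_j$, $i\ne j$, vanishes identically on $\ker A$. Choose $b'\in\ker A$ such that the numbers $\beta_i=b_i'/b_i$ are distinct and $|\beta_i|\le1/2$. Use
$$f=g+sb-yb',\qquad f_i=b_i(s-\gamma_i-y\beta_i).$$
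Let $\eta=n^{-2}\min_{i\ne j}|\beta_i-\beta_j|$. Take the smallest $y_p\in[0,1]$ for which the values $\gamma_i(p)+y_p\beta_i$ are pairwise at least $\eta$ apart. It exists because each pair excludes an open interval of length at most $2/n^2$, and these lengths sum to less than $1$.

On $[p,p+\eta/4]$, the shifted curves $\gamma_i+y_p\beta_i$ stay at least $\eta/4$ from the midpoints of their consecutive values at time $p$. Divide this window into thirds.

1. Ramp $y$ from $0$ to $y_p$, with $s=s_{p-1}$.
2. Move $s$ to $s_p$ in stages of duration $\eta/(12n)$, stopping at the intervening midpoints. There are at most $n$ stages, and each crosses at most one curve. Use Lemma 2 with $N\le1$.
3. Ramp $y$ back to $0$, with $s=s_p$.

Outside these windows, $s$ is held and $y=0$. In the first and last thirds, $|s-\gamma_i-y\beta_i|\ge1/2$. In the middle third, each curve not being crossed stays at least $\eta/4$ from $s$. Thus (5) controls all remaining roots.

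In both cases, $f-g$ lies in $\ker A$ and is uniformly bounded, and the construction is causal. ∎

We can now classify all platforms.

**Theorem 1 (Reproducibility under thrust and input limits).** *The following statements hold for the model of Section II.*

1. ***A critical rotor.*** *If $\kappa=1$, the platform is not $r$-complete for any $r$.*
2. ***An independent critical pair.*** *If $\kappa=2$, it is $r$-complete if and only if $r\ge2k$.*
3. ***All other platforms.*** *If $3\le\kappa\le\infty$, it is $r$-complete if and only if $r\ge k$.*

*Whenever completeness holds, causal exact allocators achieve it. Whenever it fails, there is a compact $K\subset\operatorname{int}Z$ such that every $\mathcal R_r(K,\varepsilon)$ contains a $C^\infty$ reference that is not reproducible.*

*Proof. Sufficiency.* It suffices to treat the least stated $r$. Let $g=\phi(w_d)$. For $\varepsilon\le1$, the chain rule gives $\|g^{(j)}\|\le C_K\varepsilon$ for $1\le j\le r$. Apply Proposition 1 with $\delta=C_K\varepsilon$ and $\tau=1$. The thrust stays within $O(\varepsilon)$ of the compact set $\phi(K)\subset\operatorname{int}\mathbb F$, and the speed derivatives are $O(\sqrt\varepsilon)$. The trajectory is therefore admissible for small $\varepsilon$. This covers item 2, and item 3 when no pair is critical.

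Suppose that $\kappa\ge3$ and that $\{i,j\}$ is critical. Then $a_i$ and $a_j$ are parallel, and the other columns span a complementary hyperplane. A change of wrench coordinates splits off this pair as a $1\times2$ diagonal block. The remaining block, if there is one, still has $\kappa\ge3$.

Repeating this leaves at most one block without critical pairs, which was just treated. Each $1\times2$ block has $\kappa=\infty$. Theorem 2 below, whose proof does not use the present theorem, gives such a block a smooth static law. Along the references, that law has speed derivatives $O(\varepsilon)$. Combining the blocks completes item 3.

*Necessity in item 1.* Suppose that rotor 1 is critical, and let $K$ be a small ball about $0$. The reference $\alpha\sin t\;a_1$ forces $q(\omega_1)=\alpha\sin t$. For every $\alpha>0$ this contradicts (3), as in [3].

*Necessity in item 3.* Let $r<k$, with the same $K$. Take $w_d=\alpha\sin(\Omega t)a_1$, where $\alpha=c\varepsilon\Omega^{-r}$, $c>0$ is small and fixed, and $\Omega$ is large. Suppose that $\omega$ reproduces it.

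Choose an interval on which $|w_d^{(k)}|\ge\alpha\Omega^k|a_1|/2$. Shrink it until each $\omega_i$ either has no zero or vanishes identically. There $q(\omega_i)=\pm\omega_i^2$, so (3) and the Leibniz rule give $\alpha\Omega^k\le C$. This fails for large $\Omega$.

*Necessity in item 2.* Let $r<2k$, and let $\{1,2\}$ be critical and independent. We force rotor 1 to reverse while this pair carries a small ripple. There are $\lambda,\mu\in\mathbb R^m$ with
$$\lambda^\top A=(c_1,-c_2,0,\dots,0),\qquad\mu^\top a_1=1,\qquad\mu^\top a_2=0.$$
Here $c_1c_2\ne0$, since no single rotor is critical.

Choose $f^+\in\operatorname{int}\mathbb F$ with $f_1^+>0$ and $c_1f_1^+=c_2f_2^+$. Choose its other entries so that $\sum_{i\ge3}\mu^\top a_if_i^+$ differs from its maximum over $\mathbb F$ by less than $f_1^+$. Put $w^+=Af^+$. Then $\lambda^\top w^+=0$, and every $f\in\mathbb F$ with $\mu^\top Af=\mu^\top w^+$ has $f_1>0$. Construct $w^-$ in the same way, forcing $f_1<0$.

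Let $K\subset\operatorname{int}Z$ be a compact neighborhood of the segment $[w^-,w^+]$, and set
$$w_d(t)=w^-+\chi(t/T)(w^+-w^-)-\frac{\alpha}{c_2}\sin(\Omega t)\,a_2,\qquad\alpha=c\varepsilon\Omega^{-r}.$$
For large fixed $T$, small fixed $c$, and all large $\Omega$, this belongs to $\mathcal R_r(K,\varepsilon)$.

Suppose that $\omega$ reproduces it, and put $x_i=q^{-1}(c_i)\omega_i$ for $i=1,2$. The ripple does not affect $\mu^\top w_d$, so $x_1(t_0)=0$ for some $t_0\in(0,T)$. Also,
$$q(x_1)-q(x_2)=\alpha\sin\Omega t. \tag{9}$$
Let $d=x_1-x_2$. Since $|q(x)-q(y)|\ge|x-y|^2/2$, we have $\|d\|\le\sqrt{2\alpha}$.

Let $t_1\ge0$ be a zero of $\sin\Omega t$ nearest to $t_0$. Then $d(t_1)=0$. If $t_1=t_0$, both $x_i$ vanish there, and the left side of (9) is $O((t-t_0)^2)$, which is impossible. Hence $t_1\ne t_0$, and
$$|d(t_0)|=\sqrt{\alpha|\sin\Omega t_0|}\ge\sqrt\alpha\,|\sin\Omega t_0|\ge\tfrac2\pi\sqrt\alpha\,\Omega\,|t_0-t_1|.$$
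Therefore $\|\dot d\|\ge\frac2\pi\sqrt\alpha\,\Omega$. Apply (2) on $[0,\infty)$ with $l=1$, $p=k$, and $\rho=\pi C_k/\Omega$. It gives $2\sqrt\alpha\le\sqrt{2\alpha}+\rho^k\|d^{(k)}\|$, and thus
$$\|d^{(k)}\|\ge c'\sqrt\alpha\,\Omega^k=c'\sqrt{c\varepsilon}\;\Omega^{k-r/2},$$
where $c'>0$ depends only on $k$. Since $r<2k$, this contradicts (3) for large $\Omega$. ∎

**Remark 1 (Interpretation of Theorem 1).** When $\kappa\ge2$, the wrench reference needs no flatness at reversals, because the allocator creates it in the null space. When $\kappa=2$, one wrench component is carried by only two rotors. A ripple of amplitude $\alpha$ in that component can then force a speed variation of order $\sqrt\alpha$ during a reversal. This square root doubles the number of derivatives required.

## IV. Static Laws and Continuous Allocation

The filter of Section III makes discrete choices. We now determine when such choices can be avoided.

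A *static law* is a locally Lipschitz map $\sigma:O\to\mathbb R^n$ on an open set $O\subset\operatorname{int}Z$, with $q(\sigma(w))\in\mathbb F$ and $Aq(\sigma(w))=w$. Its stopped rotors never form a critical set. Otherwise some $\lambda\ne0$ would satisfy $\lambda^\top w'=O(|w'-w|^2)$ for all $w'$ near $w$.

Let $\nu(A)$ be the largest number of pairwise disjoint critical sets whose union is independent. Thus $\nu=0$ exactly when $\kappa=\infty$.

**Theorem 2 (Number of static laws).** *Let $\kappa\ge2$.*

1. ***Upper bound.*** *Every compact $K\subset\operatorname{int}Z$ is covered by the domains of $\nu+1$ static laws of class $C^\infty$, with thrusts in $\operatorname{int}\mathbb F$.*
2. ***Lower bound.*** *For $\theta<1$ sufficiently close to $1$, fewer than $\nu+1$ static laws cannot cover $\theta Z$.*

*Proof.* For item 1, Lemma 1 and compactness give $\eta_0>0$ such that $\{i:|\phi_i(w)|\le\eta_0\}$ is independent for every $w\in K$. Choose $b\in\ker A$ with no zero entry. Scale it so that $\nu|b|\le\eta_0$ and
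$$f^j:=\phi+jb\in\operatorname{int}\mathbb F\quad\text{on }K,\qquad j=0,\dots,\nu.$$
At each $w\in K$, the sets $\{i:f^j_i(w)=0\}$ are pairwise disjoint and have independent union. At least one of them is therefore noncritical.

For noncritical $S$, let $O_{j,S}$ be the open set on which $|f_i^j|>\eta$ for all $i\notin S$ and $f^j$ is farther than $\eta$ from the complement of $\mathbb F$. By compactness, these sets cover $K$ for small $\eta>0$. We construct one law on each $O_j=\bigcup_SO_{j,S}$, by patching corrections of the kind used in [4, Prop. 7].

Take a smooth partition of unity $(\xi_S)$ on $O_j$ subordinate to the sets $O_{j,S}$. By (4), there are linear maps $\Lambda_S:\mathbb R^S\to\ker A$ with $(\Lambda_Sy)_S=y$. Let $\zeta(x)=\chi(|x|/\delta)^2x$. Then $q^{-1}\circ\zeta$ is smooth and $|\zeta(x)-x|\le\delta$. Define
$$\tilde f=f^j+\sum_S\xi_S\,\Lambda_S\big(\zeta(f_i^j)-f_i^j\big)_{i\in S}.$$
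For small $\delta$, the correction has norm below $\eta/2$. Thus $\tilde f\in\operatorname{int}\mathbb F$ and $A\tilde f=w$.

Where $|f_i^j|<\eta$, every $S$ with $\xi_S\ne0$ contains $i$, so $\tilde f_i=\zeta(f_i^j)$. Where $|f_i^j|>\eta/2$, we have $\tilde f_i\ne0$. These two open sets cover $O_j$, so $q^{-1}\circ\tilde f$ is smooth.

Item 2 is trivial for $\nu=0$. Otherwise, suppose that laws $(O_j,\sigma_j)$, $1\le j\le\nu$, cover $K=\theta Z$. Supersets of critical sets are critical, so some basis $B$ of columns can be partitioned into critical sets $S_1,\dots,S_\nu$.

Choose compact sets $K_j\subset O_j\cap K$ covering $K$. Using a cutoff supported in $O_j$, take a convex combination of $q(\sigma_j)$ and $\phi$. This gives a continuous map $f^j:K\to\mathbb F$ with $Af^j(w)=w$ and $f^j=q(\sigma_j)$ on $K_j$. Define
$$X(w)=\sum_{j=1}^\nu\sum_{i\in S_j}a_if_i^j(w).$$
We show that $X$ has a zero. Let $h_i(\lambda)$ be the maximum of $\lambda^\top a_if_i$ over the $i$th thrust interval. Then $h=\sum_ih_i$ is the support function of $Z$. Since $\sum_{i\in B}h_i(\lambda)\ge c|\lambda|$, every $\theta$ close enough to $1$ satisfies
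$$\sum_{i\in B}h_i(\lambda)\ge\nu(1-\theta)h(\lambda)\qquad\text{for all }\lambda.$$

Let $\Pi_K$ be the Euclidean projection onto $K$. Brouwer's theorem gives a fixed point of $w\mapsto\Pi_K(w-X(w))$. There $\lambda=-X(w)$ satisfies $\lambda^\top w=\theta h(\lambda)$. For each $j$, the nonnegative numbers $h_i(\lambda)-\lambda^\top a_if_i^j(w)$ therefore sum to $(1-\theta)h(\lambda)$. Hence
$$-\lambda^\top\lambda=\lambda^\top X(w)\ge\sum_{i\in B}h_i(\lambda)-\nu(1-\theta)h(\lambda)\ge0.$$
So $X(w)=0$. Independence of $B$ gives $f_i^j(w)=0$ for all $j$ and all $i\in S_j$. But $w\in K_j$ for some $j$, and then $\sigma_j(w)$ stops the critical set $S_j$, a contradiction. ∎

Memory and preview do not remove the obstruction, and neither does a sufficiently small error tolerance.

**Theorem 3 (Continuous allocators).**

1. ***Existence.*** *If $\kappa=\infty$, then for every compact $K\subset\operatorname{int}Z$ and all small $\varepsilon$, one smooth static law gives a continuous, causal, exact allocator on $\mathcal R_k(K,\varepsilon)$.*
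2. ***Obstruction.*** *If $\kappa<\infty$, extend an independent critical set to a basis $B$. Let $P=A_{B^c}\mathbb F_{B^c}$ be the set of wrenches produced by the other $n-m$ rotors alone. Then $P\subset\operatorname{int}Z$. Let $K\subset\operatorname{int}Z$ be any compact neighborhood of $P$. For all $r$ and $\varepsilon$, there is $e_0>0$ such that every continuous allocator on $\mathcal R_r(K,\varepsilon)$ has $\|Aq(\omega)-w_d\|\ge e_0$ for some reference.*

*Proof.* For item 1, apply Theorem 2 with $\nu=0$ and set $\omega=\sigma(w_d)$. Its derivatives of orders $1,\dots,k$ are $O(\varepsilon)$, so it is admissible for small $\varepsilon$.

For item 2, we have $Z=P+A_B\mathbb F_B$, and $A_B\mathbb F_B$ is a neighborhood of $0$. Hence $P\subset\operatorname{int}Z$. The set $P$ is compact and convex and contains $0$. Choose $\lambda\ne0$ annihilating the columns outside $B$, and choose $v$ with $\lambda^\top v=1$. For large $T$ and small $\alpha>0$, the references
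$$w_p(t)=\chi(t/T)\,(p+\alpha\sin t\;v),\qquad p\in P,$$
form a continuous family in $\mathcal R_r(K,\varepsilon)$. Let $f_p$ be the allocated thrusts, and fix $t_0\in2\pi\mathbb N$ with $t_0\ge T$.

The map $p\mapsto A_{B^c}f_{p,B^c}(t_0)$ sends $P$ continuously into itself, so it has a fixed point $p$. Let $e$ be the tracking error for $w_p$. Then
$$|A_Bf_{p,B}(t_0)|=|Af_p(t_0)-p|\le e.$$
Since $A_B$ is invertible, (3) gives $|\omega_i(t_0+t)|\le C\sqrt e+Ut$ for $i\in B$ and $t\ge0$. Projecting the tracking error onto $\lambda$ yields
$$\alpha\sin t\le C_1(e+t^2),$$
where $C_1$ does not depend on the allocator. Take $t=\min\{1,\alpha/(4C_1)\}$. Since $\sin t\ge t/2$, we obtain $e\ge\alpha t/(4C_1)=:e_0$. ∎

## V. Consequences for Motor Commands and Platform Design

### A. Rotor counts

The columns are in *general position* if every $m$ of them are independent.

**Corollary 1 (Sharp rotor counts).** *Let $m\ge2$, with columns in general position.*

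1. *The platform is $r$-complete for some $r$ if and only if $n\ge m+1$. For $n=m+1$, the least such $r$ is $2k$.*
2. *It is $k$-complete if and only if $n\ge m+2$.*
3. *Completeness can be achieved by continuous allocators if and only if $n\ge2m$.*
4. *For $n>m$, the least number of static laws that suffices for every compact $K\subset\operatorname{int}Z$ is $1+\lfloor m/(n-m+1)\rfloor$.*

*No other choice of columns lowers any of these numbers.*

*Proof.* For every $A$, any $n-m+1$ rotors form a critical set. Taking subsets of a basis gives $\kappa\le n-m+1$ when $n<2m$, and $\nu\ge\lfloor m/(n-m+1)\rfloor$. In general position no smaller set is critical. Both bounds are then equalities, and $\kappa=\infty$ for $n\ge2m$. Apply Theorems 1–3. ∎

**Table I.** Exact tracking of slow references on all compact subsets of $\operatorname{int}Z$, for $m=6$ and columns in general position.

| Rotors | Derivatives to bound, torque input | Derivatives to bound, voltage input | Static laws needed | Continuous allocator |
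|---|---|---|---|---|
| 6 | no number suffices | no number suffices | no cover exists | no |
| 7 | 2 | 4 | 4 | no |
| 8 | 1 | 2 | 3 | no |
| 9–11 | 1 | 2 | 2 | no |
| 12 or more | 1 | 2 | 1 | yes |

Symmetric designs should be checked through $\kappa$. The regular planar hexarotor has $m=4$ and normalized columns $(1,\cos\vartheta_i,\sin\vartheta_i,(-1)^i)^\top$, with $\vartheta_i=i\pi/3$. Its kernel is spanned by $(\cos2\vartheta_i)_i$ and $(\sin2\vartheta_i)_i$, so every null vector satisfies $z_{i+3}=z_i$. By (4), opposite rotors form critical pairs. Thus $\kappa=2$ despite the two redundant rotors.

### B. Usable wrench range

The obstructions can occur well inside $Z$. Let $n=m+1\ge3$, $\ker A=\mathbb R\mathbf 1$, and $\mathbb F=[-1,1]^n$. Then $A[0,1]^n=\frac12Z$.

For $\theta<1/2$, the positive thrusts $\frac12(\mathbf 1+\phi(2w))$ give a smooth law on $\theta Z$ without any reversal. For $1/2<\theta<1$, the set $\theta Z$ is a neighborhood of $P=[-a_n,a_n]\subset\frac12Z$. Theorem 3 then excludes continuous exact allocation.

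On these scaled sets, reversibility does not raise the limiting radius $1/2$ for continuous allocators. The switching allocator of Theorem 1 reaches every $\theta<1$.

### C. Repairing an existing allocator

Let $\kappa\ge2$, and let $g$ be a thrust plan whose first $2k$ derivatives are bounded by $1$. It may, for example, come from the pseudoinverse. Proposition 1 with $\tau=\delta\le1$ preserves its wrench and gives
$$\|q(\omega)-g\|\le C\delta,\qquad\|\omega^{(k)}\|\le C\delta^{1/2-k}.$$
If $g$ keeps a positive distance from the thrust limits, sufficiently large input limits can therefore replace slowness of the reference.

Every planned thrust of magnitude above $C\delta$ keeps its sign. This remains true at the rank-deficient reversals where [4, Prop. 8] excludes a static sign-preserving repair. For $k=1$ and a large rotor-acceleration limit $V$, the deviation is $O(V^{-2})$. This matches the order of the lower bound in [4, Prop. 9].

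## VI. Conclusion

For signed-quadratic propellers with bounded thrusts and motor inputs, the integer $\kappa(A)$ decides whether all sufficiently slow wrench references can be reproduced on every compact subset of the interior of the attainable set. It also decides how many derivatives must be bounded and whether the allocator can be continuous. Advance knowledge of the reference changes none of these thresholds. For a full wrench and columns in general position, seven rotors permit exact tracking, eight remove the doubling of derivatives, and twelve permit continuous allocation.

The results are analytical and concern the ideal model. The allocator selects the initial rotor state and uses exact derivatives of the reference, and the admissible bound $\varepsilon$ has not been optimized. Practical constants, sampled and noisy references, and experimental validation remain to be studied.
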